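# Thompson Sampling for Convex Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson sampling (TS) for the control of an unknown stable linear system with Gaussian noise, a convex cost, and convex constraints on the controls. The regret is frequentist and is measured against the optimal policy, which is in general nonlinear. We determine the worst-case regret exponent of TS. If the cost is uniformly convex of power $q$ in the control, this exponent is $(3q-4)/(4q-4)$. It equals $1/2$ for strongly convex costs, including input-constrained linear quadratic control in any dimension, $2/3$ for quartic costs, and $3/4$ for general convex costs. Thus TS can be worse than explore-then-commit. We also show that $T^{1/2-1/q}$ initial steps of random controls restore the optimal regret $\widetilde O(\sqrt T)$, and that the exponent $1/2-1/q$ cannot be lowered.

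## 1 Introduction

A controller that does not know its plant must pay for information with performance. Optimistic algorithms settle this trade-off by optimizing jointly over policies and plausible models. Thompson sampling (TS) draws one plausible model at random and calls a planner on it, which is much easier to implement. Abeille and Lazaric [5] gave the first frequentist analysis of TS in linear quadratic (LQ) control. They obtained $\widetilde O(T^{2/3})$ regret for scalar systems and asked whether the gap to $\sqrt T$ comes from the analysis or from randomization itself. The rate $\widetilde O(\sqrt T)$ was later proved for scalar LQ systems [6] and, with a phase of forced exploration, for multidimensional ones [15]. However, in LQ problems even undirected exploration achieves $\sqrt T$ [18]. These results therefore leave open whether TS can replace optimism when exploration has to be directed. They also rely on the Riccati equation, which is unavailable once the actuators saturate or the cost is not quadratic.

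In this paper, we answer the question for linear systems with general convex costs and bounded controls. We analyze the algorithm of [5], with longer episodes and an optional initial phase of $N$ random controls, and we obtain three results. **1)** If the cost is strongly convex in the control, TS has $\widetilde O(\sqrt T)$ regret against the optimal nonlinear policy. **2)** For flatter costs, randomization has an intrinsic price. We prove upper and lower bounds with matching exponents, which increase from $1/2$ to $3/4$ as the curvature vanishes. **3)** We determine the exponent of the amount of forced exploration that removes this price. In particular, $N=\sqrt T$ suffices for every convex cost. To our knowledge, these are the first frequentist regret bounds for TS in this class of problems.

The upper bound cannot rest on a constant probability of optimism, because almost all samples may be pessimistic. We show instead that typical samples agree on the optimal cost and, through a reverse Poincaré inequality, on the slope of the value function. Convexity then allows us to move a short distance from the trajectory of TS towards the optimal trajectory. The length of this move determines the exponent.

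## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\theta\|_V=(\theta^\top V\theta)^{1/2}$. The symbol $\epsilon$ denotes a standard Gaussian vector, and the horizon is $T\ge4$.

**The control problem.** The state is $x_t\in\mathbb R^n$, with $x_0=0$, and the control is $u_t\in\mathcal U\subset\mathbb R^d$. With $z_t=(x_t,u_t)$, the dynamics are

$$x_{t+1}=M(\theta_*)z_t+\epsilon_{t+1},\qquad M(\theta)=(A(\theta),B(\theta))=M_0+\sum_{i=1}^m\theta_iM_i,$$

where the $\epsilon_t$ are i.i.d. $\mathcal N(0,I)$ and $\theta_*\in\mathbb R^m$ is unknown. The matrices $M_i$ are known and scaled so that $\|\sum_i\theta_iM_i\|\le|\theta|$. The *unstructured* model of [5] has $M_0=0$ and one parameter for each entry of $(A,B)$. The cost $c(x,u)$ and the set $\mathcal U$ are known. We write $M_*=(A_*,B_*)=M(\theta_*)$ and $\Gamma(A)=\sum_{j\ge0}\|A^j\|$.

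**Assumption 1.** For a known $\Lambda\ge1$, each of $|\theta_*|$, $\|B_*\|$ and $\Gamma(A_*)$ is at most $\Lambda$. The set $\mathcal U$ is nonempty, compact, convex, and contained in the ball of radius $\Lambda$. The cost is continuous and jointly convex, with $|c(0,u)|\le\Lambda$ and

$$|c(x,u)-c(x',u)|\le\Lambda(1+|x|+|x'|)\,|x-x'|.$$

The cost need not be smooth or separable. We measure its curvature as follows.

**Definition 1.** For $q\in[2,\infty)$, the problem is *$q$-convex* if, for all $z=(x,u)$ and $z'=(x',u')$,

$$c\Big(\frac{z+z'}2\Big)\le\frac{c(z)+c(z')}2-\Big(\frac{|u-u'|}{\Lambda}\Big)^q.$$

Every convex problem is called $\infty$-convex. We set $r=\frac{q}{2(q-1)}\in[\frac12,1]$, with $r=\frac12$ for $q=\infty$.

For example, $x^\top Qx+u^\top Ru$ with $Q\succeq0$ and $R\succ0$ is $2$-convex for a suitable $\Lambda$.

We write $X\lesssim Y$ if $X\le CY$, and $X=O(Y)$ if $|X|\le CY$, where $C$ is a polynomial in $n,d,m,\Lambda,\log T$ with absolute degree and coefficients.

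The admissible set is $\mathcal S=\{\theta:\Gamma(A(\theta))\le2\Lambda\}$. The next result, proved in App. A, takes the place of the Riccati equation.

**Proposition 1.** *The set $\mathcal S$ contains the ball of radius $1/(2\Lambda)$ around $\theta_*$. For each $\theta\in\mathcal S$ there are a number $J(\theta)$ and a convex function $h_\theta$ such that, with $H_\theta(\mu)=\mathbb E\,h_\theta(\mu+\epsilon)$,*

$$J(\theta)+h_\theta(x)=\min_{u\in\mathcal U}\big\{c(x,u)+H_\theta(M(\theta)(x,u))\big\}.\tag{1}$$

*If $|\theta|\lesssim1$, then $|J(\theta)|\lesssim1$, $|h_\theta(x)|\lesssim1+|x|^2$, and $|\nabla H_\theta(\mu)|+\|\nabla^2H_\theta(\mu)\|\lesssim1+|\mu|$. If $c$ is $L$-Lipschitz in $x$, then $h_\theta$ is $2\Lambda L$-Lipschitz.*

The planner returns a minimizer $\pi_\theta(x)$ of (1), chosen measurably in $(\theta,x)$. Summing (1) along a trajectory shows that $J(\theta)$ is the optimal average cost over all causal policies and that $\pi_\theta$ attains it. We write $J_*=J(\theta_*)$.

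**The learning problem.** The regret is $R_T=\mathbb E\sum_{t<T}(c(z_t)-J_*)$, where $\theta_*$ is fixed. Let $\Phi(z)=(M_1z,\dots,M_mz)\in\mathbb R^{n\times m}$, so that $M(\theta)z=M_0z+\Phi(z)\theta$ and $\|\Phi(z)\|\le|z|$. The design matrix and the regularized least-squares estimate are

$$V_t=I+\sum_{s<t}\Phi(z_s)^\top\Phi(z_s),\qquad\widehat\theta_t=V_t^{-1}\sum_{s<t}\Phi(z_s)^\top(x_{s+1}-M_0z_s).$$

**Proposition 2** (Thm. 2 in [1], applied to the coordinates of each observation in turn). *Let $\beta_t=\Lambda+\sqrt{\log\det V_t+4\log T}$. With probability at least $1-T^{-2}$, we have $\|\widehat\theta_t-\theta_*\|_{V_t}\le\beta_t$ for all $t$.*

The following assumption is needed only when forced exploration is used.

**Assumption 2.** There is a known distribution $\nu$ on $\mathcal U$ such that, for $u\sim\nu$ independent of $\epsilon$ and every $\mu\in\mathbb R^n$, we have $\mathbb E[\Phi(\mu+\epsilon,u)^\top\Phi(\mu+\epsilon,u)]\succeq I/\Lambda$.

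In the unstructured model it suffices that $\operatorname{Cov}(\nu)\succeq I/\Lambda$.

## 3 Thompson Sampling for Convex Control

The algorithm follows [5]. It perturbs the least-squares estimate at the scale of the confidence ellipsoid and rejects inadmissible samples. It keeps each sample until the determinant doubles or $\tau$ steps have elapsed. We take $\tau$ of order $\sqrt T$ instead of $T^{1/3}$. The case $N=0$ is TS without forced exploration.

> **Algorithm 1.** Input: $T$, $\Lambda$, $N\in\{0,\dots,T\}$, and $\tau=\lceil\sqrt T\rceil$.
>
> 1. For $t<N$, apply independent controls $u_t\sim\nu$.
> 2. For $t=N,\dots,T-1$:
>    - If $t=N$, or $t=t_0+\tau$, or $\det V_t>2\det V_{t_0}$, start a new episode: set $t_0=t$ and draw $\widetilde\theta\sim\mathcal N(\widehat\theta_t,\beta_t^2V_t^{-1})$ until $\widetilde\theta\in\mathcal S$.
>    - Apply $u_t=\pi_{\widetilde\theta}(x_t)$ and observe $x_{t+1}$.

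## 4 Theoretical analysis

**Theorem 1.** *Consider a $q$-convex problem satisfying Asm. 1, and Asm. 2 if $N>0$. Then*

$$R_T\lesssim N+\frac1p\Big(\sqrt T+\frac{T^{1-r/2}}{(1+N)^r}\Big).$$

*Here $p=1/10$ if $A(\theta)$ does not depend on $\theta$, or if $N\ge N_0$ for a threshold $N_0\lesssim1$. Otherwise $p=C^{-m}$ with $C\lesssim1$.*

In fixed dimension, $1/p$ is always polylogarithmic in $T$. After a warm-up of $N_0$ steps, the whole bound is polynomial in the dimensions and in $\Lambda$. No algorithm avoids the term $\sqrt T$ (App. B). The exponents in the last term are sharp for TS.

**Theorem 2.** *Let $q\in[2,\infty]$, $m\ge2$ and $1+N\le\sqrt T$. There is a $q$-convex problem satisfying Asm. 1 and 2, with $n=d=m+1$, $\Lambda=5$ and $A(\theta)\equiv0$, on which*

$$R_T\ge\frac{(2T)^{-4/m}}{32}\cdot\frac{T^{1-r/2}}{(1+N)^r}-(m+1).$$

For $m=\lceil\log_22T\rceil$, the first factor is at least an absolute constant. This example uses parameters shared between several entries of $B$. The exponent $3/4$ does not depend on such sharing.

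**Theorem 3.** *For every integer $\ell\ge100$ there are constants $\Lambda$, $T_0$ and $c_\ell>0$ with the following property. For each $T\ge T_0$ there is an unstructured problem satisfying Asm. 1, with $n=4\ell$ and $d=2\ell+1$, on which TS with $N=0$ has*

$$R_T\ge c_\ell\,T^{3/4-48/\ell}.$$

Define the *worst-case exponent* as the smallest $\alpha$ such that, for all fixed $n,d,m,\Lambda$, the regret is at most $T^{\alpha+o(1)}$ uniformly over the problems of the class. Theorems 1 and 2 give the following values. The exponents in the last column are both sufficient and necessary.

| Cost | Exponent when $N=0$ | $N$ needed for exponent $1/2$ |
|---|---|---|
| strongly convex ($q=2$) | $1/2$ | none |
| quartic ($q=4$) | $2/3$ | $T^{1/4}$ |
| $q$-convex | $(3q-4)/(4q-4)$ | $T^{1/2-1/q}$ |
| convex ($q=\infty$) | $3/4$ | $T^{1/2}$ |

### 4.1 Setting the Stage

**Concentration events.** Let $\lambda=N/(8\Lambda)$ if $N\ge N_0$, and $\lambda=1$ otherwise. We take $N_0\ge8\Lambda$, so that $\lambda\ge1$ and $1/\lambda\lesssim1/(1+N)$. For $t\ge N$, let $E_t$ be the event that $V_N\succeq\lambda I$ and that, for all $s\le t$,

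$$|\epsilon_s|\le\sqrt n+\sqrt{6\log T}\qquad\text{and}\qquad\|\widehat\theta_s-\theta_*\|_{V_s}\le\beta_s.$$

The next lemma is proved in App. B.

**Lemma 1.** *For suitable $N_0\lesssim1$ and $\gamma\lesssim1$, we have $\mathbb P(E_T)\ge1-3T^{-2}$, and the following holds on $E_t$.*

1. *For every closed half-space $\mathcal H\ni\theta_*$, the law $\mathcal N(\widehat\theta_t,\beta_t^2V_t^{-1})$ gives mass at least $p$ to $\mathcal H\cap\mathcal S$.*
2. *A sample accepted at time $t$ lies outside $\mathcal E=\{\theta\in\mathcal S:\|\theta-\theta_*\|_{V_t}\le\gamma\}$ with probability at most $p/(4T)$.*

**One episode.** Until the end of Sect. 4.3, we condition on the past at the start of an episode, on the event $E_t$, and we restart the clock. The initial state satisfies $|x_0|\lesssim1$ and the design matrix is $V\succeq\lambda I$. We denote by $\mathcal D$ the law of the accepted sample.

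A *trajectory* is a sequence $(z_t)_{t<\tau}$ generated by the true system from $x_0$, with controls in $\mathcal U$ adapted to the noise. All trajectories use the same noise, so a convex combination of trajectories is a trajectory. This is the convexity behind disturbance-feedback parameterizations (see e.g., [7]).

We write $\overline{\mathbb E}[X]=\tau^{-1}\sum_{t<\tau}\mathbb EX_t$ and $Z=1+\max_{t\le\tau}|\epsilon_t|$. Every trajectory satisfies $|z_t|\lesssim Z$. Moreover, $Z\lesssim1$ outside an event of probability $T^{-2}$, and $\mathbb EZ^8\lesssim1$. The Cauchy–Schwarz inequality therefore gives

$$\overline{\mathbb E}[Z^2X]\lesssim\overline{\mathbb E}[X]+1/T\qquad\text{whenever }0\le X_t\lesssim Z^2.\tag{2}$$

**Regret decomposition.** For $\theta\in\mathcal E$, define the Bellman gap, the model error and the width by

$$\begin{aligned}g_\theta(z)&=c(z)+H_\theta(M(\theta)z)-h_\theta(x)-J(\theta)\ \ge0,\\ e_\theta(z)&=H_\theta(M(\theta)z)-H_\theta(M_*z),\\ \sigma(z)&=\|\Phi(z)V^{-1/2}\|\ \le|z|/\sqrt\lambda.\end{aligned}$$

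Along any trajectory, $\mathbb E\,h_\theta(x_{t+1})=\mathbb E\,H_\theta(M_*z_t)$. Telescoping yields

$$\overline{\mathbb E}[c(z)]=J(\theta)+\overline{\mathbb E}[g_\theta(z)]-\overline{\mathbb E}[e_\theta(z)]+O(1/\tau).\tag{3}$$

Since $|\Phi(z)(\theta-\theta_*)|\le\gamma\sigma(z)$, Prop. 1 and (2) give

$$\overline{\mathbb E}|e_\theta(z)|\lesssim\overline{\mathbb E}[\sigma(z)]+1/T.\tag{4}$$

Let $z^\theta$ be the trajectory of $\pi_\theta$, along which $g_\theta$ vanishes. We set

$$F(\theta)=\overline{\mathbb E}[c(z^\theta)],\qquad\omega(\theta)=\overline{\mathbb E}[\sigma(z^\theta)],\qquad b=\frac2p\,\mathbb E_{\theta\sim\mathcal D}\,\omega(\theta)+\frac1\tau.$$

The number $b$ measures the uncertainty along the controls that TS actually applies. On average over episodes it is of order $T^{-1/2}$. Our task is to bound the *optimality regret* $\mathbb E_{\mathcal D}F-J_*$ in terms of $b$.

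### 4.2 Related Work and Challenges

**Optimistic approach.** If $J(\theta)\le J_*$, then (3) and (4) bound $F(\theta)-J_*$ by the width, as in [2]. This gives $\sqrt T$ regret in episodic nonlinear control, provided one can optimize jointly over models and policies [14]. For linear systems with convex costs, efficient $\sqrt T$ algorithms are known when the benchmark is the best linear policy [17, 11]. The same holds for LQ problems with chance constraints [13]. For comparison, planning once after $N$ random controls costs $O(N+T/\sqrt N)$ by (3), which gives the explore-then-commit rate $T^{2/3}$.

**Bayesian regret.** When $\theta_*$ is drawn from the prior, a posterior sample has the same expected optimal cost as $\theta_*$. This leads to $\sqrt T$ bounds for LQ control [16] and for model predictive control [19]. It gives no such bound for a fixed system.

**Frequentist regret.** The analyses in [8, 4, 5, 6, 15] show that a sample is optimistic with constant probability. For LQ systems with a singular optimal closed loop, Kargin et al. [15] ensure this with about $\sqrt T$ steps of forced exploration. In linear bandits, curvature of the action set can replace optimism [3]. There are also bandit problems in which TS is trapped by an uninformative action [12, 20]. We borrow the half-space argument and the comparison between different samples from [8, 4], and the idea of a trap from [12, 20].

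Three difficulties remain. **1)** We have no useful lower bound on the probability of optimism. **2)** Closed-loop data need not identify $A_*$ and $B_*$ separately, so an expansion in $\theta-\theta_*$ has an uncontrolled remainder. **3)** The policies may be discontinuous and we have no polynomial bound on their mixing times, so the usual perturbation bounds for value functions do not apply.

In [5], a Poincaré inequality bounds the fluctuation of $J$ over the samples by a gradient. We use an inequality in the opposite direction, over the noise. It bounds a gradient by a variance, and the variances telescope in time without any mixing estimate.

### 4.3 Bounding the Optimality Regret

**Proposition 3.** *We have $\mathbb E_{\mathcal D}F-J_*\lesssim b+(b/\lambda)^r$.*

**Typical samples agree on the cost.** Call $\theta$ *typical* if $\theta\in\mathcal E$ and $\omega(\theta)\le b$. By Markov's inequality and Lem. 1, a sample fails to be typical with probability at most $3p/4$. Hence

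$$\text{every closed half-space containing }\theta_*\text{ contains a typical parameter.}\tag{5}$$

**Lemma 2.** *If $\theta,\theta'$ are typical, then $F(\theta)-J(\theta)$, $J(\theta)-J(\theta')$ and $\overline{\mathbb E}[g_{\theta'}(z^\theta)]$ are all $O(b)$.*

*Proof.* Apply (3) and (4) to $z^\theta$, first with the model $\theta$ and then with $\theta'$:

$$F(\theta)=J(\theta)+O(b),\qquad F(\theta)=J(\theta')+\overline{\mathbb E}[g_{\theta'}(z^\theta)]+O(b).$$

Since $g_{\theta'}\ge0$, we get $J(\theta')-J(\theta)\lesssim b$. Exchanging $\theta$ and $\theta'$ gives the second claim, and the third follows. ∎

Fix a typical $\theta_0$, and write $z^0=z^{\theta_0}$ and $\Delta=F(\theta_0)-J_*$. For any $\theta\in\mathcal E$, applying (3) and (4) to $z^\theta$ and to $z^0$ gives

$$F(\theta)\le J(\theta)+O(\omega(\theta)+1/\tau),\qquad J(\theta)\le F(\theta_0)+O(b).$$

Samples outside $\mathcal E$ have probability at most $1/T$ and satisfy $|F(\theta)|\lesssim1$. Thus

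$$\mathbb E_{\mathcal D}F-J_*\le\Delta+O(b),\tag{6}$$

and it remains to bound $\Delta$.

**Variance and gradient.** The following is a Cramér–Rao inequality. For $w=0$ it is the classical Gaussian lower bound on the variance [10].

**Lemma 3.** *Let $\varphi$ have polynomial growth, and let $\bar\varphi(\mu)=\mathbb E\varphi(\mu+\epsilon)$. For all $\mu$ and all $|w|\le1$,*

$$|\nabla\bar\varphi(\mu+w)|^2\le6\operatorname{Var}\varphi(\mu+\epsilon).$$

*Proof.* Let $L=\exp(w^\top\epsilon-|w|^2/2)$, so that $\bar\varphi(\mu+w)=\mathbb E[\varphi(\mu+\epsilon)L]$. The derivative along a unit vector $\xi$ is $\mathbb E[\varphi(\mu+\epsilon)Y]$, where $Y=\xi^\top(\epsilon-w)L$. We have $\mathbb EY=0$ and $\mathbb EY^2=\exp(|w|^2)(1+(\xi^\top w)^2)\le6$. Cauchy–Schwarz concludes the proof. ∎

**Lemma 4.** *Let $\mu_t=M_*z_t^0$. For every typical $\theta$,*

$$\overline{\mathbb E}\Big[\sup_{|w|\le1}\big|\nabla H_\theta(\mu+w)-\nabla H_{\theta_0}(\mu+w)\big|^2\Big]\lesssim b.$$

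*Proof.* Let $\varphi=h_\theta-h_{\theta_0}$, so that $\bar\varphi=H_\theta-H_{\theta_0}$. The definitions of $g$ and $e$ give

$$\bar\varphi(\mu_t)-\varphi(x_t^0)=g_\theta(z_t^0)-e_\theta(z_t^0)+e_{\theta_0}(z_t^0)+J(\theta)-J(\theta_0).$$

By Lem. 2 and (4), it follows that $\overline{\mathbb E}|\bar\varphi(\mu)-\varphi(x^0)|\lesssim b$.

Let $v_t$ be the conditional variance of $\varphi(x^0_{t+1})=\varphi(\mu_t+\epsilon_{t+1})$ given the past. Then $\mathbb Ev_t=\mathbb E[\varphi(x_{t+1}^0)^2-\bar\varphi(\mu_t)^2]$. Shifting the time index in the first term, we obtain

$$\overline{\mathbb E}[v]=\overline{\mathbb E}\big[\varphi(x^0)^2-\bar\varphi(\mu)^2\big]+O(1/\tau)\lesssim\overline{\mathbb E}\big[Z^2|\varphi(x^0)-\bar\varphi(\mu)|\big]+1/\tau\lesssim b,$$

where the last step uses (2). Now apply Lem. 3. ∎

**Moving towards the optimal trajectory.** Let $z^*=z^{\theta_*}$ and $D^2=\overline{\mathbb E}|u^*-u^0|^2$. The noise cancels in the difference of the states:

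$$x_{t+1}^*-x_{t+1}^0=\sum_{j\le t}A_*^{t-j}B_*(u_j^*-u_j^0).$$

Hence $|M_*(z_t^*-z_t^0)|\le2\Lambda^3$, and Young's convolution inequality gives $\overline{\mathbb E}|z^*-z^0|^2\le(1+\Lambda^4)D^2$.

Fix $0<s\le s_0:=1/(2\Lambda^3)$ and consider the trajectory $z^s=(1-s)z^0+sz^*$. By (3), $\overline{\mathbb E}[c(z^*)]=J_*+O(1/\tau)$. Convexity of $c$ then gives

$$\overline{\mathbb E}[c(z^s)]\le F(\theta_0)-s\Delta+O(1/\tau).\tag{7}$$

We also have $\sigma(z^s)\le\sigma(z^0)+s|z^*-z^0|/\sqrt\lambda$ and $\sigma(z^0)\lesssim Z$. By (2),

$$\overline{\mathbb E}[Z\sigma(z^s)^2]\lesssim b+s^2D^2/\lambda.\tag{8}$$

Let $\theta$ be typical and put $\mu^s_t=M_*z^s_t$. We expand $H_\theta$ to second order at $\mu^s_t$ and replace its gradient by that of $H_{\theta_0}$:

$$e_\theta(z^s)\le\nabla H_{\theta_0}(\mu^s)^\top\Phi(z^s)(\theta-\theta_*)+\big|\nabla H_\theta(\mu^s)-\nabla H_{\theta_0}(\mu^s)\big|^2+O(Z\sigma(z^s)^2).$$

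Since $|\mu_t^s-\mu_t|\le1$, Lem. 4 bounds the average of the middle term. We insert this estimate, (7) and (8) into (3) for the trajectory $z^s$. Using $g_\theta\ge0$, we find

$$J(\theta)\le F(\theta_0)-s\Delta+G_s^\top(\theta-\theta_*)+O(b+s^2D^2/\lambda),\qquad G_s=\overline{\mathbb E}\big[\Phi(z^s)^\top\nabla H_{\theta_0}(\mu^s)\big].$$

The vector $G_s$ does not depend on $\theta$. By (5), some typical $\theta$ satisfies $G_s^\top(\theta-\theta_*)\le0$. By Lem. 2, this parameter also satisfies $J(\theta)=F(\theta_0)+O(b)$. Therefore

$$s\Delta\lesssim b+s^2D^2/\lambda\qquad\text{for all }0<s\le s_0.$$

Choosing $s=\min\{s_0,\sqrt{b\lambda}/D\}$ yields

$$\Delta\lesssim b+D\sqrt{b/\lambda}.\tag{9}$$

**From curvature to regret.** We may assume $\Delta\ge b$. If $q=\infty$, we use $D\le2\Lambda$. If $q<\infty$, then (3) with the model $\theta_*$ shows that the midpoint of $z^0$ and $z^*$ has average cost at least $J_*-O(1/\tau)$. Definition 1 and Jensen's inequality give $(D/\Lambda)^q\le\Delta/2+O(1/\tau)$.

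In both cases $D\lesssim\Delta^{1/q}$. By (9), either $\Delta\lesssim b$ or $\Delta^{1-1/q}\lesssim\sqrt{b/\lambda}$, and the latter means $\Delta\lesssim(b/\lambda)^r$. Together with (6), this proves Prop. 3. ∎

### 4.4 Final bound

We return to the original clock. Let $t_1<\dots<t_K$ be the starting times of the episodes, and let $\sigma_k$ and $b_k$ be the quantities above for episode $k$. Put $Z_*=1+\max_{t\le T+\tau}|\epsilon_t|$. All states are $O(Z_*)$, we have $\log\det V_T\lesssim Z_*$, and each fixed moment of $Z_*$ is $O(1)$.

**Bounding the interruptions.** Call an episode *regular* if it lasts $\tau$ steps and the determinant at most doubles during it. At most $1+\log_2\det V_T$ episodes are not regular, so $K\lesssim\sqrt T+Z_*$.

For the analysis, we extend every episode to $\tau$ steps $z_{k,0},\dots,z_{k,\tau-1}$, using its own policy and the noise following $t_k$. Since $t_k$ is a stopping time, this is a trajectory as in Sect. 4.1. The extension affects only the episodes that are not regular. Thus

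$$\sum_{t<T}(c(z_t)-J_*)=\sum_{k\le K}\sum_{j<\tau}(c(z_{k,j})-J_*)+O\big((N+\tau)Z_*^3\big).$$

Multiplying the $k$-th term by $\mathbb 1_k:=\mathbb 1\{E_{t_k}\}$ changes the expectation by $O(T\,\mathbb P(E_T^c)^{1/2})=O(1)$. Proposition 3 now gives

$$R_T\lesssim N+\sqrt T+\mathbb E\sum_{k\le K}\mathbb 1_k\,\tau\big(b_k+(b_k/\lambda)^r\big).\tag{10}$$

**Bounding the widths.** Let $\rho_k\in[1,2]$ be the ratio of the determinants at the end and at the start of a regular episode. Since $\det(I+X)\ge1+\operatorname{Tr}X$ for $X\succeq0$,

$$\sum_{j<\tau}\sigma_k(z_{k,j})^2\le\rho_k-1\le2\log\rho_k.$$

By Cauchy–Schwarz, the widths over all regular episodes sum to at most $\sqrt{2T\log\det V_T}$. The other episodes contribute $O(\tau Z_*^2)$. Therefore

$$\mathbb E\sum_{k\le K}\mathbb 1_k\,\tau b_k\le\frac2p\,\mathbb E\sum_{k\le K}\sum_{j<\tau}\sigma_k(z_{k,j})+\mathbb EK\lesssim\frac{\sqrt T}p.$$

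**Putting everything together.** Since $r\le1$ and $\tau\,\mathbb EK\lesssim T$, Hölder's inequality gives

$$\mathbb E\sum_{k\le K}\mathbb 1_k\,\tau b_k^r\lesssim T^{1-r}(\sqrt T/p)^r\le T^{1-r/2}/p.$$

Substituting into (10) and using $1/\lambda\lesssim1/(1+N)$ proves Thm. 1. ∎

### 4.5 Tightness

We now prove Thm. 2. In the example, one control $a$ is both useful and informative. A second control $\xi$ is almost uninformative, and the planner aligns it with the sampled parameter to collect a tiny predicted gain. This alignment makes $a$ look harmful, whatever the direction of the sample.

**The instance.** Put $N'=1+N$ and

$$\zeta=(2T)^{-1/m},\qquad\kappa=\sqrt{N'}\,T^{-1/4},\qquad\varrho=\zeta/\sqrt{N'},\qquad\eta=\kappa\varrho^2/2.$$

All four numbers are at most $1$. The state is $(y,v)\in\mathbb R^m\times\mathbb R$. The control is $(a,\xi)\in\mathbb R\times\mathbb R^m$, with $a\in[0,1]$ and $|\xi|\le\kappa\varrho/4$. The true parameter is $\theta_*=0$, and

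$$M(\theta)z=(\xi+a\theta,\ \kappa\,\theta^\top\xi),\qquad c(z)=|y|^2-v+|\xi|^2+a^q/q-\eta a.$$

The term $a^q/q$ is omitted when $q=\infty$. Assumption 1 holds with $\Lambda=5$. Since $\Phi^\top\Phi=a^2I+\kappa^2\xi\xi^\top$, Asm. 2 holds for the point mass $\nu$ at $(1,0)$. For finite $q$, Clarkson's inequality shows that the midpoint gap of $c$ is at least

$$\frac{|\xi-\xi'|^2}4+\frac1q\Big|\frac{a-a'}2\Big|^q\ge\Big(\frac{\max\{|\xi-\xi'|,|a-a'|\}}3\Big)^q\ge\Big(\frac{|u-u'|}5\Big)^q.$$

**The planner avoids $a$.** Since $A(\theta)=0$, Eq. (1) shows that the planner minimizes the convex function

$$Q_\theta(a,\xi)=|\xi+a\theta|^2-\kappa\,\theta^\top\xi+|\xi|^2+a^q/q-\eta a,$$

and that $J(\theta)=m+\min Q_\theta$. Suppose $|\theta|>\varrho$. The minimizer of $Q_\theta(0,\cdot)$ is $\xi_0=(\kappa\varrho/4)\theta/|\theta|$, and

$$\partial_aQ_\theta(0,\xi_0)=\kappa\varrho|\theta|/2-\eta>0.$$

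By convexity, every minimizer of $Q_\theta$ has $a=0$.

**The samples remain large.** As long as $a=0$ has been applied at every step after the warm-up,

$$V_t\preceq(N'+T\kappa^4\varrho^2/16)I\preceq2N'I.$$

Since $\mathcal S=\mathbb R^m$ and $\beta_t\ge1$, the density of the next sample is then at most $(N'/\pi)^{m/2}$. The ball $\{|\theta|\le\varrho\}$ has volume at most $\pi^{m/2}\varrho^m$, so its probability is at most $\zeta^m=1/(2T)$. Thus, with probability at least $1/2$, TS applies $a_t=0$ for all $N\le t<T$.

**The regret.** We have $Q_0(0,\xi)\ge0$ and $\min Q_0=-(1-1/q)\eta^{2r}\le-\eta^{2r}/2$. Pairing each control cost with the next state cost gives

$$R_T\ge\mathbb E\sum_{t<T}\big(Q_0(u_t)-\min Q_0\big)-(m+1)\ge\frac{T\eta^{2r}}8-(m+1).$$

Finally, $\eta^{2r}\ge(\zeta^4/4)\,T^{-r/2}(N')^{-r}$, which proves Thm. 2. ∎

This argument applies to any resampling schedule and any sampling scale $\beta_t\ge1$. The loss therefore cannot be removed by switching policies more often or by inflating the variance. Theorem 3 creates the same trap without shared parameters and is proved in App. C.

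## 5 Discussion

The worst-case regret of TS in convex control is governed by the curvature of the cost. Strong convexity gives the optimal rate, even with saturating actuators and nonsmooth costs. For flatter costs, TS loses a polynomial factor, which a short phase of undirected exploration removes. For general convex costs, TS alone has exponent $3/4$ and explore-then-commit guarantees $2/3$, while TS after forced exploration reaches $1/2$.

Several questions remain. **1)** In the unstructured model, Thm. 3 shows tightness for $q=\infty$ and $N=0$. We do not know whether the bounds for $2<q<\infty$, or for polynomial $N$, are tight without shared parameters. **2)** Our lower bounds use problems that depend on $T$ and approach the exponent as the dimension grows. The exact exponent in a given small dimension is open. **3)** We assume a stable plant, bounded controls, Gaussian noise and an exact planner, and we have not optimized the dependence on the dimension.

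## A Control theory

**Proof of Prop. 1.** Suppose $\|A-A_*\|\le1/(2\Lambda)$. The identity

$$A^i=A_*^i+\sum_{j<i}A_*^{i-1-j}(A-A_*)A^j$$

shows that each partial sum $\Gamma'$ of $\Gamma(A)$ satisfies $\Gamma'\le\Lambda+\Gamma'/2$. This proves the first claim.

Fix $\theta\in\mathcal S$. In this proof, constants may also depend polynomially on $|\theta|$. For $\alpha\in(0,1)$, let $U_\alpha(x)$ be the infimum of $\mathbb E\sum_t\alpha^tc(z_t)$ in the model $\theta$, starting from $x$, over controls adapted to the noise. The states are affine in the initial state and the controls, so $U_\alpha$ is convex.

All controls give $\mathbb E|x_t|^2\lesssim1+|x|^2$. Hence $(1-\alpha)|U_\alpha(0)|\lesssim1$, and the finite-horizon values converge to $U_\alpha$, which therefore satisfies the discounted Bellman equation. Applying the same controls from $x$ and $x'$ gives states that differ by $A(\theta)^t(x-x')$. Uniformly in $\alpha$, it follows that

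$$|U_\alpha(x)-U_\alpha(x')|\lesssim(1+|x|+|x'|)\,|x-x'|.$$

If $c$ is $L$-Lipschitz in $x$, the same argument gives the bound $2\Lambda L|x-x'|$.

By the Arzelà–Ascoli theorem, along a sequence $\alpha\to1$ we have $(1-\alpha)U_\alpha(0)\to J(\theta)$ and $U_\alpha-U_\alpha(0)\to h_\theta$ locally uniformly. Dominated convergence and compactness of $\mathcal U$ give (1). The limit inherits convexity and the bounds above. The estimates on $H_\theta$ follow from

$$\nabla H_\theta(\mu)=\mathbb E\nabla h_\theta(\mu+\epsilon),\qquad\nabla^2H_\theta(\mu)=\mathbb E[\nabla h_\theta(\mu+\epsilon)\epsilon^\top].\qquad∎$$

## B Material

The next lemma follows the method of [9].

**Lemma 5.** *Let $X_1,X_2,\dots$ be adapted positive semidefinite $k\times k$ matrices. Suppose that, conditionally on the past, $\mathbb EX_t\succeq aI$ with $a>0$ and $\mathbb E\|X_t\|^2\le L$. Then*

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_{t\le j}X_t\Big)\le aj/4\Big)\le k\exp\big(-a^2j/(4L)\big).$$

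*Proof.* Let $s=a/L$. Since $\exp(-sX)\preceq I-sX+s^2X^2/2$ for $X\succeq0$, the conditional mean of $\exp(-sX_t)$ is at most $(1-sa/2)I$. Repeated use of the Golden–Thompson inequality gives $\mathbb E\operatorname{Tr}\exp(-s\sum_{t\le j}X_t)\le k\exp(-saj/2)$. Markov's inequality concludes the proof. ∎

**Proof of Lem. 1.** We use $\mathbb P(|\epsilon|>\sqrt k+s)\le\exp(-s^2/2)$ in dimension $k$. The noise bound and the confidence bound each fail with probability at most $T^{-2}$.

If $N\ge N_0$, apply Lem. 5 to $X_t=\Phi(z_t)^\top\Phi(z_t)$ for $1\le t<N$, replacing $X_t$ by $I/\Lambda$ if the noise bound has failed before time $t$. The hypotheses hold with $a=1/\Lambda$ and $L\lesssim1$. For a suitable $N_0\lesssim1$, the condition $V_N\succeq\lambda I$ thus adds at most $T^{-2}$ to the failure probability.

On $E_t$ we have $1\le\beta_t\le\bar\beta$ for a deterministic $\bar\beta\lesssim1$. In the coordinates $y=V_t^{1/2}(\theta-\widehat\theta_t)/\beta_t$, the proposal is standard Gaussian and $\theta_*$ is a point $y_*$ with $|y_*|\le1$. By Prop. 1, $\mathcal S$ contains the ball of radius $\sqrt\lambda/(2\Lambda\bar\beta)$ around $y_*$.

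In all cases, $\mathcal H\cap\mathcal S$ contains a half-ball of radius $1/(2\Lambda\bar\beta)$ on which the density is at least $(2\pi)^{-m/2}\exp(-2)$. Its mass is at least $C^{-m}$ for some $C\lesssim1$.

For the better value of $p$, note that $\mathcal H$ has mass at least $\mathbb P(\mathcal N(0,1)\ge1)>0.15$. If $A(\theta)$ is constant, then $\mathcal S=\mathbb R^m$. Otherwise, we enlarge $N_0$ so that $\sqrt\lambda/(2\Lambda\bar\beta)\ge\sqrt m+4$ for $N\ge N_0$. Then $\mathcal S^c$ has mass at most $\exp(-9/2)<0.05$. This proves item 1.

Finally, take $\gamma=\bar\beta\big(1+\sqrt m+\sqrt{2\log(4T/p^2)}\big)$. The proposal satisfies $\|\theta-\theta_*\|_{V_t}>\gamma$ with probability at most $p^2/(4T)$. Dividing by the mass of $\mathcal S$, which is at least $p$, proves item 2. ∎

**The term $\sqrt T$.** We recall the standard two-point argument. Take $x_{t+1}=\theta u_t+\epsilon_{t+1}$, $\mathcal U=[-1,1]$ and $c=u^2-x$. Up to an additive constant, the regret of any algorithm is $\mathbb E_\theta\sum_t(u_t-\theta/2)^2$.

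Let $X=\sum_tu_t^2$ and suppose $\mathbb E_0X\le\sqrt T/64$. Then $\mathbb P_0(X\le\sqrt T/16)\ge3/4$. For $\theta=T^{-1/4}$, the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_0,\mathbb P_\theta)$ is at most $1/128$. By Pinsker's inequality, the same event has $\mathbb P_\theta$-probability at least $1/2$. On this event, $\sum_t(u_t-\theta/2)^2\ge\sqrt T/16$. So the regret is of order at least $\sqrt T$ on one of the two systems.

## C Proof of Thm. 3

In this appendix $\ell$ is fixed and $T$ is large. The symbols $\lesssim$ and $O$ hide powers of $\log T$ and constants, both of which may depend on $\ell$. The symbol $c_\ell$ denotes positive constants depending only on $\ell$. Set

$$\kappa=T^{-1/4},\qquad\zeta=T^{-2/\ell},\qquad\eta=\kappa\zeta^6,\qquad\vartheta=\zeta^{17/(2\ell)}.$$

Then $\kappa^2\le\eta$ and $\zeta\le\vartheta<1$. Any quantity that is $O(\zeta)$ tends to zero.

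### C.1 The instance

The state is $x=(y,v,w,w')\in(\mathbb R^\ell)^4$. We write $\bar w=(w,w')$ and $\langle x\rangle=1+|x|$. The control is $u=\zeta\cdot(a,f,\xi)$, with $a\in[0,1]$ and $f,\xi\in[-1,1]^\ell$. The true dynamics and the cost are

$$M_*z=(\zeta(f+\kappa\xi),\ \zeta\xi,\ 0,\ 0),$$

$$\begin{aligned}c(x;a,f,\xi)={}&|y|_1+\sum_{i=1}^\ell\Big[|f_i|+2(|w_i-f_i|-1)_++(|w_i'-\xi_i|-2)_+\Big]\\&+(a+|\bar w|_\infty-\vartheta)_++2(\kappa^2|v-w|_1-a)_+-\eta a.\end{aligned}$$

The cost is convex and Lipschitz in $x$, and Asm. 1 holds with $\Lambda$ depending only on $\ell$. Under the true dynamics, the $\bar w_t$ are i.i.d. standard Gaussian for $t\ge1$.

Call a state *free* if $|\bar w|_\infty<\vartheta$, and *forced* otherwise. Let $a_0(x)=\min\{1,\kappa^2|v-w|_1\}$. At free states, the true system rewards a large $a$. At forced states, the cost imposes the tiny value $a=a_0(x)$. Through $v$, this gives the planner a reason to align the previous control $\xi$ with the sampled column of $a$, and the trap of Sect. 4.5 reappears.

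### C.2 The planner

Write a sampled model as

$$M(\theta)z=M_*z+\Xi\,(x,f,\xi)+\zeta a\chi,$$

where $\Xi$ is a matrix and $\chi\in\mathbb R^{4\ell}$. Subscripts $y,v,\bar w$ denote blocks of coordinates, and $\Xi_v$ denotes the columns of $\Xi$ that multiply $v$.

**Lemma 6.** *Let $\theta\in\mathcal S$ with $|\theta|\lesssim1$, and let $\delta=\max\{\|\Xi\|,\eta\}$. The control $\pi_\theta(x)$ has the following properties.*

1. *$f=f(w)$, where $f(w)_i=\operatorname{sign}(w_i)\min\{1,(|w_i|-1)_+\}$. If $|w_i'|\ge3$, then $\xi_i=\operatorname{sign}(w_i')$. Moreover $a\ge a_0(x)$, with equality at forced states.*
2. *If $|\chi_y|\ge\zeta$, then $a\lesssim(\kappa+\delta)\zeta^{-3}\langle x\rangle$ at free states.*
3. *If $|\chi_y|\ge\zeta$, $\delta=\eta$ and $|x|\lesssim1$, then $a=a_0(x)$.*

*Proof.* We drop the index $\theta$. By Prop. 1, $h$ and $H$ are convex and $O(1)$-Lipschitz.

**Step 1: item 1.** The term $H(M(\theta)z)$ in (1) is $O(\zeta)$-Lipschitz in $(a,f,\xi)$. The cost is a sum of functions of single control coordinates. Whenever a coordinate violates item 1, its cost has a slope of magnitude at least $1/2$ and decreases towards the stated value. This proves item 1.

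**Step 2: the gradient of $H$.** Let $\Psi(y)=\mathbb E|y+\epsilon|_1$. Its gradient is the odd function $\psi(s)=\mathbb E\operatorname{sign}(s+\epsilon)$, applied to each coordinate. Put $W(\mu)=H(\mu)-\Psi(\mu_y)$.

By (1), the function $h(x)-|y|_1$ is $O(\delta)$-Lipschitz in $(y,v)$. Hence every first or second derivative of $W$ that involves a coordinate of $(y,v)$ is $O(\delta)$. The other second derivatives are $O(1)$.

We claim that $\nabla H(0)=O(\delta)$. Define the even function

$$h_0(x)=\min_{f,\xi}\big\{c(x;0,f,\xi)+\Psi(\zeta(f+\kappa\xi))\big\}.$$

For $a\le a_0(x)$ and any $(f,\xi)$, the objective in (1) equals

$$W(0)+c(x;0,f,\xi)+\Psi(\zeta(f+\kappa\xi))+O(\delta\langle x\rangle).$$

Hence $h(x)+J-W(0)-h_0(x)$ is $O(\delta\langle x\rangle)$ at forced states, and is bounded above by $O(\delta\langle x\rangle)$ at free states.

For a lower bound at a free state, we use three facts. The cost is at least $|y|_1-\eta$. Convexity gives $H(M(\theta)z)\ge H(0)-O(\delta\langle x\rangle+\zeta|\nabla H(0)|)$. Taking $f=\xi=0$ gives $h_0(x)\le|y|_1+\Psi(0)+O(\delta\langle x\rangle)$. Thus, at all states,

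$$h(x)=W(0)-J+h_0(x)+O\big(\delta\langle x\rangle+\zeta|\nabla H(0)|\big).$$

Now $\nabla H(0)=\mathbb E[\epsilon\,h(\epsilon)]$, and even functions do not contribute to this expectation. So $|\nabla H(0)|\lesssim\delta+\zeta|\nabla H(0)|$, which proves the claim. Together with the bounds on $\nabla^2W$, it gives

$$\nabla H(\mu)=(\psi(\mu_y),0,0,0)+O\big(\delta\langle\mu\rangle+|\mu_{\bar w}|\big).\tag{11}$$

**Step 3: item 2.** Let $x$ be free, so that $f=0$. We may assume $a>a_0(x)$ and $(\kappa+\delta)\langle x\rangle\le\zeta^3$, since otherwise the claim is immediate. Let $\mu_x=M(\theta)(x,\pi_\theta(x))$ and $\mu'=\mu_x-\zeta a\chi$.

The left derivative of the cost in $a$ is at least $-\eta$, so optimality gives $\zeta\chi^\top\nabla H(\mu_x)\le\eta$. By (11), $\nabla H(\mu')=O(\kappa+\delta\langle x\rangle)$.

The segment from $\mu'$ to $\mu_x$ lies in the unit ball, where $\nabla^2\Psi\succeq c_\ell I$. The $\bar w$-block of $\nabla^2W$ is positive semidefinite because $H$ is convex, and its other blocks are $O(\delta)$. Hence, on this segment,

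$$\chi^\top\nabla^2H\,\chi\ge c_\ell|\chi_y|^2-O(\delta)\ge c_\ell\zeta^2/2.$$

Integrating along the segment gives $a\zeta^3\lesssim\eta/\zeta+\kappa+\delta\langle x\rangle$. This proves item 2.

**Step 4: the gradient in $v$.** From now on $\delta=\eta$ and $|\chi_y|\ge\zeta$. Let $\xi\in[-1,1]^\ell$ and

$$\mu=(\zeta\kappa\xi,\ \zeta\xi,\ 0,\ 0)+O(\eta).\tag{12}$$

We compute $\nabla_vH(\mu)=\mathbb E\nabla_vh(x)$, where $x=\mu+\epsilon$. The event $a_0(x)=1$ has probability $O(T^{-2})$ and contributes $O(\kappa\eta)$.

At any other forced state, we vary $v$, keep the chosen $f$ and $\xi$ fixed, and let $a=a_0(x)$ follow $v$. In (1), this gives an upper bound on $h$ that is tight at $x$. The two gradients therefore agree almost everywhere:

$$\nabla_vh(x)=\kappa^2\big(1-\eta+\zeta\chi^\top\nabla H(\mu_x)\big)\operatorname{sign}(v-w)+\Xi_v^\top\nabla H(\mu_x).$$

By (11), $\nabla H(\mu_x)=(\psi(\zeta f(w)),0,0,0)+O(\kappa\langle x\rangle)$. Thus $\nabla_vh(x)=G(x)+O(\kappa\eta\langle x\rangle)$, where

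$$G(x)=\kappa^2\big(1+\zeta\chi_y^\top\psi(\zeta f(w))\big)\operatorname{sign}(v-w)+\Xi_v^\top(\psi(\zeta f(w)),0,0,0).$$

At a free state, $G(x)=O(\kappa^2)$. Item 2 and (11) give $\nabla H(\mu_x)=O(\kappa\zeta^{-2}\langle x\rangle)$. Varying $v$ with the control fixed then gives $|\nabla_vh(x)|\lesssim\kappa^2+\eta|\nabla H(\mu_x)|\lesssim\kappa^2\langle x\rangle$. Free states have probability at most $\vartheta^{2\ell}=\zeta^{17}$, and this event is independent of $(y,v)$. They therefore contribute $O(\kappa^2\zeta^{17})=O(\kappa\eta)$.

We conclude that $\nabla_vH(\mu)=\mathbb EG(x)+O(\kappa\eta)$. Since $G=O(\eta)$, moving the mean of $(v,w)$ to $(\zeta\xi,0)$ changes $\mathbb EG$ by $O(\eta^2)$. After this change, the coordinates of $\psi(\zeta f(w))$ are independent and centered. Therefore

$$\partial_{v_i}H(\mu)=\kappa^2\Big[\psi(\zeta\xi_i/\sqrt2)+\zeta\chi_{y,i}\,\mathbb E\big[\psi(\zeta\xi_i-w_i)\,\psi(\zeta f(w)_i)\big]\Big]+O(\kappa\eta).\tag{13}$$

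The expectation in (13) equals $-\zeta\psi'(0)\,\mathbb E[\psi(w_i)f(w)_i]+O(\zeta^2)$, and $\mathbb E[\psi(w_i)f(w)_i]>0$.

**Step 5: item 3.** By item 1, it suffices to consider a free state $x$ with $|x|\lesssim1$. There $f=0$ and the cost does not depend on $\xi$. Set $a=a_0(x)$, and let $\mu(\xi)$ be the resulting value of $M(\theta)z$, which has the form (12). By (11) and (13),

$$\begin{aligned}\partial_{\xi_i}\big[H(\mu(\xi))\big]&=\zeta\kappa\,\partial_{y_i}H+\zeta\,\partial_{v_i}H+O(\eta|\nabla H|)\\&=\kappa^2\zeta^2\big[P_i\xi_i-P_i'\,\zeta\chi_{y,i}+O(\zeta^4)\big],\end{aligned}$$

where $P_i$ and $P_i'$ depend on $\xi_i$ and lie between two positive absolute constants.

This derivative is positive at $\xi_i=1$ and negative at $\xi_i=-1$. A minimizer $\xi^\circ$ of $H(\mu(\xi))$ is therefore interior, and

$$\xi_i^\circ=(P_i'/P_i)\,\zeta\chi_{y,i}+O(\zeta^4).$$

Using (11) once more,

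$$\zeta\chi^\top\nabla H(\mu(\xi^\circ))=\zeta\chi_y^\top\psi(\zeta\kappa\xi^\circ)+O(\zeta\eta)\ge c_\ell\kappa\zeta^3|\chi_y|^2-O(\kappa\zeta^6)>\eta.$$

Raising $a$ above $a_0(x)$ lowers the cost at rate at most $\eta$. By convexity of $H$ and stationarity in $\xi$, every $(a,\xi)$ with $a>a_0(x)$ is strictly worse than $(a_0(x),\xi^\circ)$. This proves item 3. ∎

### C.3 The learning process

Let $t_*$ be the first time $t$ at which $\sum_{s<t}(\zeta a_s)^2>1$. The following three events hold simultaneously with probability $1-o(1)$.

1. *The event $E_T$ holds and every sample lies in its set $\mathcal E$.* This follows from Lem. 1, since only $O(\sqrt T)$ episodes can start while $E_t$ holds.

2. *Every sample drawn before $t_*$ has $|\chi_y|\ge\zeta$.* In the unstructured model, $V_t=\Sigma_t\otimes I_n$ with $\Sigma_t=I+\sum_{s<t}z_sz_s^\top$. Before rejection, the coordinates of $\chi_y$ are independent Gaussians with variance $\beta_t^2(\Sigma_t^{-1})_{aa}\ge1/(\Sigma_t)_{aa}\ge1/2$. Thus $|\chi_y|<\zeta$ has probability at most $\zeta^\ell=T^{-2}$. On $E_t$, rejection multiplies this by at most $1/p\lesssim1$. A union bound over the episodes concludes.

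3. *For all $t\ge c_\ell^{-1}\log T$, we have $\sum_{s<t}(x_s,f_s,\xi_s)(x_s,f_s,\xi_s)^\top\succeq c_\ell tI$.* By Lem. 6, on the first event the vector $(x_s,f_s,\xi_s)$ equals $\phi_s=(x_s,f(w_s),\operatorname{sign}w_s')$ whenever $\min_i|w_{s,i}'|\ge3$. On this set, the coordinates of $(w,w',f(w),\operatorname{sign}w')$ are centered and linearly independent. The blocks $y$ and $v$ have bounded conditional means and independent unit noise. Hence Lem. 5 applies to $X_s=\mathbb 1\{\min_i|w_{s,i}'|\ge3\}\phi_s\phi_s^\top$ with constants depending only on $\ell$. A union bound over $t$ concludes.

We work on these events. Let $t<\min\{t_*,T\}$ belong to episode $k$. The determinant rule implies $V_t\preceq2V_{t_k}$, so the current sample satisfies

$$|\chi|\le\gamma,\qquad\sum_{s<t}\big|\Xi(x_s,f_s,\xi_s)+\zeta a_s\chi\big|^2\le2\gamma^2.$$

Since $\sum_{s<t}(\zeta a_s)^2\le1$, it follows that $\sum_{s<t}|\Xi(x_s,f_s,\xi_s)|^2\lesssim1$. The third event, together with $\|\Xi\|\lesssim1$ for small $t$, gives $\|\Xi\|\lesssim(1+t)^{-1/2}$. There is therefore a deterministic $\bar t\lesssim\eta^{-2}$ such that $\|\Xi\|\le\eta$ whenever $t\ge\bar t$. As $\ell\ge100$, we have $\bar t<T/2$.

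By Lem. 6, $a_t=a_0(x_t)\lesssim\kappa^2$, except possibly at free states before time $\bar t$. Bounding the term $t=0$ by $\zeta^2$, we obtain

$$\sum_{t<\min\{t_*,T\}}(\zeta a_t)^2\lesssim\zeta^2+T\zeta^2\kappa^4+\zeta^{-4}\sum_{1\le t<\bar t}\mathbb 1\{x_t\text{ free}\}\,(\kappa^2+1/t).$$

Each indicator has mean at most $\zeta^{17}$, and $\kappa^2\bar t\lesssim\zeta^{-12}$. The right-hand side therefore has mean $O(\zeta)$. By Markov's inequality, $t_*>T$ with probability $1-o(1)$. In that case, $a_t\lesssim\kappa^2$ for all $T/2\le t<T$.

### C.4 The regret

Modify the controls of TS by raising $a_t$ to $\max\{a_t,\vartheta/2\}$ whenever $|\bar w_t|_\infty\le\vartheta/2$. This leaves the true states unchanged and lowers each cost by at least $\eta$ times the increase in $a_t$. The modified controls are causal, so by (1) their expected total cost is at least $TJ_*-O(1)$. Hence $R_T$ is at least the expected saving, minus $O(1)$.

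With probability $1-o(1)$, at least $c_\ell T\zeta^{17}$ times in $[T/2,T)$ satisfy $|\bar w_t|_\infty\le\vartheta/2$. By Sect. C.3, the saving at each of them is at least $\eta\vartheta/4\ge\kappa\zeta^7/4$. After decreasing $c_\ell$, we conclude that

$$R_T\ge c_\ell\,T\kappa\zeta^{24}=c_\ell\,T^{3/4-48/\ell}.\qquad∎$$
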